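# Parent Change Points Set the Cost of Localizing a Causal Mechanism Change: Minimax Exponents 2, 4 and 6

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal change point methods condition a target variable on its parents, so that changes elsewhere in a time series are not mistaken for changes in its mechanism. We determine what those other changes still cost. We consider a binary target whose known parents have $K$ configurations, observed independently at $T\le K$ times, with all change points in the middle third of the series. For a mechanism change of fixed small size, the minimax localization error, capped at $T$, has order $(K/T)^2$ when the distribution of the parents is constant. It has order $\min\{K/\sqrt T,(K/T)^4\}$ when that distribution may change once, and $(K/T)^6$ when it may change twice or more. We also find the sharp dependence on the size of the change and, for one parent change, on its distance from the target's change. Upper and lower bounds agree up to absolute constants.

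## 1 INTRODUCTION

Change point localization asks when the law of a time series shifted. In a causal model, the question can be asked separately for each **causal mechanism**, the conditional distribution of one variable given its parents.

Gao et al. (2025) address this question for discrete data with Causal-RuLSIF. The method divides the target series into $K$ segments, one per parent configuration, and scans each segment separately. With $d$ parents over a domain of size $s$, we have $K=s^d$, and an average segment holds $T/K$ observations. The authors regard this loss as a necessary trade-off and leave better aggregation across segments open. Their model lets each component change at its own time. In an experiment with $K=8$ and $T=6000$, they find accuracy insensitive to the distance between two components' change points.

We determine how far aggregation can go when $T\le K$, so that an average segment holds at most one observation. Accurate localization remains possible, but the best accuracy depends polynomially on **how often and when the parents change**.

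Our contributions are as follows. They concern a binary target, known parent sets, independent observations, change points in the middle third, $T\le K$, and a change size $\varepsilon$ below an absolute constant.

- We find the minimax localization error for every number of parent change points (Theorem 4.1). The first and the second each carry a polynomial cost. Further ones cost only a constant factor.
- For one parent change, we find the minimax error when it is known to be at distance at least $g$ from the target's change (Theorem 4.2). It can do its full damage from polynomially farther away than the localization error itself.
- When the parent set changes too, we show that the worst-case rate is governed by the larger of the two parent sets, rather than by their union (Proposition 4.3).

The lower bounds use special cases of the model of Gao et al., so they also limit any method for that model, even one given the true graph.

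## 2 RELATED WORK

Verzelen et al. (2023) give optimal localization rates for changes in a mean. Huang, Peters and Pfister (2024) study causal change points in linear models. For the discrete model, Gao et al. (2025) bound the error within one segment by the window length, which their proof takes to be a fixed fraction of the segment. They give no lower bound.

The closest sharp results come from distribution testing. Gerber and Polyanskiy (2024) characterize likelihood-free hypothesis testing, where a sample must be assigned to one of two laws known only through reference samples. Kumar, Pote and Scarlett (2026) allow reference samples of unequal sizes. Our rate for constant parents is the change point form of this problem, and we claim no novelty for it or for the "local" rule below. The quantity $K/(\varepsilon^2\sqrt T)$ also appears in closeness testing with unequal sample sizes (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). These results do not cover a window whose law equals neither reference law, which is what a parent change produces.

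Canonne et al. (2018) show that testing conditional independence of two bits given $K$ strata takes order $K^{6/7}/\varepsilon^{8/7}$ samples in the sublinear regime. This is the sample size at which our rate for two parent changes drops below $T$. Their result concerns detection. It does not give the localization rates or separate one parent change from two.

We borrow several tools. The fourth-difference prior in Example 2 is from Canonne et al. Masking by heavy configurations follows that paper and Diakonikolas and Kane (2016), and Poisson moment matching follows Valiant (2011). The flattening step is that of Diakonikolas and Kane; see also Huang and Meyn (2012). To our knowledge, the rates with changing parents are new.

## 3 LOCALIZING A MECHANISM CHANGE WHEN THE PARENTS CHANGE

This section sets up the problem and states the assumptions.

### 3.1 Preliminaries

Write $[K]=\{1,\dots,K\}$ and $a\wedge b=\min(a,b)$. The letters $c,C$ denote positive absolute constants that may vary between occurrences, and $\asymp$ means equality up to such constants.

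We observe $(Z_t,X_t)\in[K]\times\{0,1\}$ for $t\in[T]$. Here $X_t$ is the target and $Z_t\sim\mu_t$ is the configuration of its parents. For unknown tables $p,q:[K]\to[0,1]$ and an unknown time $\tau$,
$$
\Pr(X_t=1\mid Z_t=z)=\begin{cases}p(z),&t\le\tau,\\ q(z),&t>\tau.\end{cases}
$$
The laws $\mu_t$ are also unknown. A *parent change point* is a time $\sigma$ with $\mu_\sigma\ne\mu_{\sigma+1}$. Put $\Delta=q-p$ and $\nu(z)=\min_t\mu_t(z)$.

**Assumptions.**

- **B1. Independence.** The pairs $(Z_t,X_t)$ are independent over $t$.
- **B2. Boundary separation.** The time $\tau$ and all parent change points lie in $[T/3,2T/3]$.
- **B3. Change size.** $\sum_z\nu(z)|\Delta(z)|\ge\varepsilon$.

B3 measures the change on the probability mass shared by all times. It replaces Assumption A9 of Gao et al. As printed, A9 cannot hold: it requires $PE>\|r\|_\infty$ for their relative density ratio $r$, whereas $0\le PE=(\mathbb E_p r-1)/2<\|r\|_\infty$.

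**Definition 3.1 (Model classes).** For $m\in\{0,1,\dots,\infty\}$, the class $\mathcal C_m$ consists of the models satisfying B1–B3 with at most $m$ parent change points. The class $\mathcal C_{1,g}\subseteq\mathcal C_1$ further requires $|\sigma-\tau|\ge g$ if a parent change point $\sigma$ exists.

**Definition 3.2 (Minimax error).** $\operatorname{err}(\mathcal C)$ is the least positive integer $r$ for which some estimator satisfies $\Pr(|\hat\tau-\tau|<r)\ge3/4$ throughout $\mathcal C$. The estimator may be randomized and may use the parameters defining $\mathcal C$.

These models are Mechanism-Shift structural causal models in the sense of Gao et al., if a component is allowed to have no change point. Take one parentless series $Y$ with $Y_{t-1}=Z_t$ and the single edge $Y_{t-1}\to X_t$.

Binary series also suffice when $K=2^d$, apart from incomplete configurations at the two ends. Store bit $k$ of $Z_t$ in series $k$ at time $t-d-1+k$, and draw it conditionally on bits $1,\dots,k-1$. Each parent series then changes at most $m$ times.

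## 4 A COARSE-TO-FINE ALGORITHM

We first describe the estimator, then state the matching upper and lower bounds, and finally give its running time.

**Overview of Algorithm 1.** Let $n=\lfloor T/16\rfloor$. Reserve disjoint blocks $F_1,F_2\subseteq[1,T/8]$ and $L_1,L_2\subseteq(7T/8,T]$, each of $n$ times.

Let $\ell_0$ be the least power of two with $16\ell_0\ge T/3+2$. For large $T$, there is an interval $J_0\subseteq(T/8,7T/8]$ of $16\ell_0$ integers covering the middle third. Its dyadic subintervals are called *windows*.

A *rule* labels a window as before (0) or after (1) the change. We use four rules, defined in Appendix B. Each pools repeated occurrences of configurations over all segments. For the relevant windows of length $\ell$, each errs with probability at most $CH/\ell$, with $H$ as follows.

| Rule | Class | $H$ |
|---|---|---|
| Pair | $\mathcal C_1$ | $H_2=K/(\varepsilon^2\sqrt T)$ |
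| Triple | $\mathcal C_1$ | $H_3=K^4/(\varepsilon^6T^4)$ |
| Local, for $\ell\le g/100$ | $\mathcal C_{1,g}$ | $H_2^2/g$ |
| Quadruple | $\mathcal C_\infty$ | $H_4=K^6/(\varepsilon^8T^6)$ |

**Algorithm 1.** The input is the data, a rule for each window length, and a power of two $\ell_*\le\ell_0$.

1. Set $J=J_0$.
2. For $\ell=\ell_0,\ell_0/2,\dots,\ell_*$:
   - Label the 16 windows of length $\ell$ in $J$.
   - Choose $\hat k\in\{0,\dots,16\}$ so that $0^{\hat k}1^{16-\hat k}$ has the fewest disagreements with the labels.
   - Replace $J$ by eight consecutive windows of $J$ that include all those with index in $[\hat k-2,\hat k+3]$.
3. Return any point of $J$.

### 4.1 Theoretical Guarantees

There are absolute constants $T_0$ and $\varepsilon_0>0$ such that the following results hold whenever
$$T_0\le T\le K,\qquad 0<\varepsilon\le\varepsilon_0.$$
The proofs are in Appendices A and B.

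**Theorem 4.1 (Number of parent changes).**
$$
\begin{aligned}
\operatorname{err}(\mathcal C_0)&\asymp T\wedge\frac{K^2}{\varepsilon^4T^2},\\
\operatorname{err}(\mathcal C_1)&\asymp T\wedge\frac{K}{\varepsilon^2\sqrt T}\wedge\frac{K^4}{\varepsilon^6T^4},\\
\operatorname{err}(\mathcal C_m)&\asymp T\wedge\frac{K^6}{\varepsilon^8T^6}\qquad\text{uniformly over }2\le m\le\infty.
\end{aligned}
$$

Thus two parent changes are as harmful as a parent distribution that changes at every step of the middle third.

**Theorem 4.2 (Distance to the parent change).** For every integer $0\le g\le T/6$,
$$
\operatorname{err}(\mathcal C_{1,g})\asymp T\wedge\frac{K}{\varepsilon^2\sqrt T}\wedge\frac{K^4}{\varepsilon^6T^4}\wedge\frac{K^2}{\varepsilon^4Tg},
$$
where the last term is omitted if $g=0$.

The next result covers *hard* mechanism changes, in which the parent set changes at $\tau$.

**Proposition 4.3 (Hard changes).** Let $Z_t$ take values in any finite set. Suppose that $p(z)$ depends only on $U(z)$ and $q(z)$ only on $V(z)$, for known maps $U,V$ into $[K]$. Under B1–B3, with any number of parent change points, the minimax error is at most $C(T\wedge H_4)$.

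Here $U$ and $V$ are the configurations of the old and new parents. Conditioning on their union could create $K^2$ segments, but the bound involves only $K$.

**Corollary 4.4 (Localization without detection).** If $T\varepsilon^{4/3}/K^{2/3}\to\infty$, then $\operatorname{err}(\mathcal C_1)=o(T)$. However, if $T\le cK^{6/7}/\varepsilon^{8/7}$, no test with both error probabilities at most $1/4$ separates $\mathcal C_1$ from the models with $p=q$ that satisfy B1–B2 and have at most one parent change point.

Knowing that the target has a change point, as in Assumption A8 of Gao et al., can therefore save a polynomial factor in sample size.

### 4.2 Computational Complexity Analysis

Every statistic below is a function of counts by configuration and outcome. A window can be labeled with $O(T)$ arithmetic and dictionary operations, and $O(\log T)$ windows are examined. The total is $O(T\log T)$ operations. Unobserved configurations are never enumerated.

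## 5 EXAMPLES

This section gives the constructions behind the lower bounds and illustrates the rates.

### 5.1 Hard instances

Divide time into consecutive blocks $F,M,W,L$, of lengths $a=\lceil T/3\rceil$, $g$, $h$ and $T-a-g-h$. Empty blocks are dropped. Under hypothesis 0 the target changes at the end of $W$. Under hypothesis 1 it changes just before $W$.

A *template* is a law for a vector $\xi=(\xi_{B,x})$, indexed by blocks $B$ and outcomes $x\in\{0,1\}$, with entries in $[1/4,5]$. The entry $\xi_{B,x}$ is the unnormalized probability of seeing a given configuration with outcome $x$ in block $B$. We write $\xi_B=(\xi_{B,0},\xi_{B,1})$.

For templates $\pi_0,\pi_1$ and a multi-index $I$, put
$$\delta_I=\mathbb E_{\pi_0}\xi^I-\mathbb E_{\pi_1}\xi^I.$$
Call the monomial $\xi^I$ *unmatched* if $\delta_I\ne0$. Informally, it represents a pattern of $|I|$ visits to one configuration.

In Examples 0 and 1, we draw $(u,v,p,q)$ from the same law under both hypotheses and set
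$$\xi_F=u(1-p,p),\qquad \xi_M=v(1-p,p),\qquad \xi_L=v(1-q,q).$$
We take $\xi_W=v(1-p,p)$ under $\pi_0$ and $\xi_W=v(1-q,q)$ under $\pi_1$. Monomials without a $W$-factor are then matched.

**Example 0 (No parent change).** Let $g=0$ and $u=v=1$, and let $(p,q)$ be $(1/4,3/4)$ or $(3/4,1/4)$ with equal probability. First moments agree, so *every unmatched monomial has a $W$-factor and degree at least 2.*

**Example 1 (One parent change).** Draw a uniform sign $\zeta$ and, independently, a row of this table.

| Probability | $u$ | $v$ | $p-\frac12$ | $q-\frac12$ |
|---|---|---|---|---|
| $1/3$ | 1 | 2 | $-2\zeta/8$ | $-\zeta/8$ |
| $2/3$ | 2 | 1 | $\zeta/8$ | $2\zeta/8$ |

This is an instance of Simpson's paradox. Both rows have $q-p=\zeta/8$, yet $u(p-\frac12)$ and $v(q-\frac12)$ each sum to zero over the two rows.

The row probability times $v$ equals $2/3$ in both rows. Hence
$$\mathbb E[v(q-p)\varphi]=0\quad\text{for }\varphi=u(p-\tfrac12)\text{ and }\varphi=v(q-\tfrac12).$$
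The same holds for $\varphi\in\{1,u,v\}$ because $\mathbb E\zeta=0$. By linearity, it holds for every coordinate of $\xi_F$ and $\xi_L$.

Therefore *every unmatched monomial has a $W$-factor, and it either has degree at least 3 or is quadratic of type $WW$ or $WM$.*

**Example 2 (Two parent changes).** Let $g=0$. For $y\in\{-2,\dots,2\}$, set
$$\xi_F=(2,3+y),\qquad\xi_L=(3-y,4).$$
The corresponding probabilities are $p=(3+y)/(5+y)$ and $q=4/(7-y)$. They are equal at $y=\pm1$ and differ by at least $1/35$ at $y\in\{-2,0,2\}$.

Let the *odd law* be uniform on $\{-1,1\}$. Let the *even law* give masses $1/8,3/4,1/8$ to $-2,0,2$. Their first three moments agree.

Give each configuration one of two equally likely types.

| Type | $\xi_W$ | Law of $y$ under $\pi_0$ | Law of $y$ under $\pi_1$ |
|---|---|---|---|
| I | $\xi_F$ | even | odd |
| II | $\xi_L$ | odd | even |

The mechanism in $W$ is $p$ under $\pi_0$ and $q$ under $\pi_1$. The parent distribution can change at both ends of $W$.

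Given the type, a monomial of degree at most 3 is a polynomial in $y$ of degree at most 3, so it is matched. The law of $(\xi_F,\xi_L)$ is the same under both templates. Therefore *every unmatched monomial has a $W$-factor and degree at least 4.*

### 5.2 The rates at fixed change size

Fix $\varepsilon\le\varepsilon_0$ and let $T=K^\alpha$. Theorem 4.1 gives an error of order $K^e$, with $e$ as follows.

| $\alpha$ | $2/3$ | $3/4$ | $6/7$ | $0.9$ | $1$ |
|---|---|---|---|---|---|
| No parent change | $2/3$ | $1/2$ | $2/7$ | $0.2$ | $0$ |
| One | $2/3$ | $5/8$ | $4/7$ | $0.4$ | $0$ |
| Two or more | $2/3$ | $3/4$ | $6/7$ | $0.6$ | $0$ |

At $\alpha=0.9$, a single parent change raises the error from $K^{0.2}$ to $K^{0.4}$. By Theorem 4.2, it still does so when it is known to be at least $K^{0.7}$ steps away.

## 6 CONCLUSION

We determined the minimax error for localizing a mechanism change from independent observations when there are no more observations than parent configurations. Aggregation across segments works throughout a polynomial range in which an average segment holds less than one observation. Its accuracy depends on whether the parents change zero times, once, or at least twice. Appendix C lists the limitations.

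---

# Supplementary Materials

## Appendix Outline

Appendix A proves the lower bounds. Appendix B defines the four rules and proves the upper bounds. Appendix C discusses limitations.

## A Lower Bounds

### A.1 From templates to models

Let $\varepsilon_0=10^{-6}$, and set
$$\gamma=\varepsilon/\varepsilon_0\le1,\qquad \lambda=\gamma T/K\le1,\qquad \rho=T/(2K)\le\tfrac12,\qquad\beta=400.$$
Given a template, generate each configuration $z$ independently.

- With probability $\rho$, it is *heavy*, and $\theta_{B,x}(z)=\beta/T$ for all $B,x$.
- Otherwise, draw $\xi$ from the template and set $\theta_{B,x}(z)=\gamma\xi_{B,x}/K$.

Let $\Theta_B=\sum_{z,x}\theta_{B,x}(z)$. In the resulting model, observations are independent, and those in block $B$ have law $\theta_{B,x}(z)/\Theta_B$.

**Lemma A.1.** Let $g\le T/6$, $1\le h\le T/10$ and $T\ge2400$. Under either hypothesis of Example 0, 1 or 2, the following holds with probability at least $0.99$. Every $\Theta_B$ lies in $[200,800]$, and the model belongs to $\mathcal C_0$, $\mathcal C_{1,g}$ or $\mathcal C_2$, respectively.

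*Proof.* By Chebyshev's inequality, the number of heavy configurations lies in $[T/4,3T/4]$ except with probability $8/T$. In that case $200\le\Theta_B\le600+10\gamma\le800$.

In each example, a configuration is non-heavy with $|p-q|\ge1/35$ with probability at least $1/4$. At least $K/8$ configurations have this property, except with probability $16/K$. Each of them has probability at least $\gamma/(1600K)$ in every block. Thus
$$\sum_z\nu(z)|\Delta(z)|\ge\frac K8\cdot\frac{\gamma}{1600K}\cdot\frac1{35}\ge\varepsilon.$$

In Example 0, the unnormalized parent marginals agree in all blocks, so there is no parent change. In Example 1 they agree in $M,W,L$. The only possible parent change point is then $a$, while $\tau\in\{a+g,a+g+h\}$. In Example 2, the possible parent change points are $a$ and $a+h$. All these times lie in $[T/3,2T/3]$. The total failure probability is at most $24/T\le0.01$. ∎

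### A.2 Indistinguishability

Set $\kappa_F=\kappa_L=1$, $\kappa_M=g/T$ and $\kappa_W=h/T$. Write $\kappa^I=\prod_{B,x}\kappa_B^{I_{B,x}}$, and define
$$\Lambda=\gamma^2T\max_{I:\,\delta_I\ne0}\lambda^{2|I|-2}\kappa^I.$$

**Lemma A.2.** For $i=0,1$, let $E_i$ be an event of probability at least $0.99$ for the parameters generated from $\pi_i$, on which every $\Theta_B\ge200$. There is an absolute $c_0>0$ with the following property. If $\Lambda\le c_0$, no test outputs $i$ with probability at least $3/4$ under every model in $E_i$, for both $i=0,1$.

*Proof.* **Reduction to Poisson counts.** Given $\theta$, draw independent counts
$$N_{B,x}(z)\sim\operatorname{Poi}\bigl(T\kappa_B\theta_{B,x}(z)\bigr).$$
List the counted observations of each block in uniformly random order. Given its length, the list is an i.i.d. sample from the law of that block.

We have $T\kappa_B\ge|B|\ge1$. On $E_i$, Chebyshev's inequality shows that the list has fewer than $|B|$ entries with probability at most $200/199^2$.

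Keep the first $|B|$ entries of each list, padding arbitrarily if necessary. On $E_i$, this produces a series within total variation $0.021$ of the model. A test as in the statement would therefore identify $i$ from the counts with probability at least $0.99(0.75-0.021)>0.72$ under each hypothesis. It suffices to show that the two laws of the counts are within total variation $0.4$.

**One configuration.** After averaging over $\theta$, the count vectors of the $K$ configurations are i.i.d. Each has at most eight coordinates and has law $P_i=\rho b+(1-\rho)f_i$. Here $b$ is the law for a heavy configuration, and
$$b(N)\ge e^{-8\beta}\kappa^N/N!.$$
The law $f_i$ is a mixture of independent Poisson variables with means $\lambda\kappa_B\xi_{B,x}$. Expanding the exponentials in its mass function gives
$$f_0(N)-f_1(N)=\sum_J\frac{(-1)^{|J|}\lambda^{|N+J|}\kappa^{N+J}\delta_{N+J}}{N!\,J!}.$$

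Let $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Apply Cauchy–Schwarz with $\sum_J1/J!\le e^8$, and then use $\kappa_B\le1$:
$$
\begin{aligned}
\mathsf H^2(P_0,P_1)&\le\sum_N\frac{(f_0(N)-f_1(N))^2}{\rho\, b(N)}\\
&\le\frac C\rho\sum_{N,J}\frac{\lambda^{2|N+J|}\kappa^{N+2J}\delta_{N+J}^2}{N!\,J!}\\
&\le\frac C\rho\sum_I\frac{2^{|I|}}{I!}\,\lambda^{2|I|}\kappa^I\delta_I^2.
\end{aligned}
$$
Now $|\delta_I|\le5^{|I|}$, $\sum_I50^{|I|}/I!\le e^{400}$, and $K\lambda^2/\rho=2\gamma^2T$. Hence $K\mathsf H^2(P_0,P_1)\le C\Lambda$.

**All configurations.** Squared Hellinger distance is subadditive over products, and total variation is at most $\mathsf H$. The two laws of the counts are therefore within total variation $\sqrt{C\Lambda}$. This is at most $0.4$ for small enough $c_0$. ∎

### A.3 Lower bounds in Theorems 4.1 and 4.2

Insert the descriptions of unmatched monomials from Section 5.1 into $\Lambda$. Since $\lambda\le1$ and $\kappa_B\le1$, we obtain
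$$
\begin{aligned}
\text{Example 0:}\quad&\Lambda\le\gamma^2h\lambda^2=h\,\frac{\gamma^4T^2}{K^2},\\
\text{Example 1:}\quad&\Lambda\le\max\left\{h\,\frac{\gamma^6T^4}{K^4},\ h^2\,\frac{\gamma^4T}{K^2},\ hg\,\frac{\gamma^4T}{K^2}\right\},\\
\text{Example 2:}\quad&\Lambda\le\gamma^2h\lambda^6=h\,\frac{\gamma^8T^6}{K^6}.
\end{aligned}
$$

Let $r$ be the claimed rate for $\mathcal C_0$, $\mathcal C_{1,g}$ or $\mathcal C_2$, respectively. Take $h=\lfloor cr\rfloor$, with $c\le1/10$ small enough that $\Lambda\le c_0$. If $h=0$, then $\operatorname{err}\ge1>cr$.

Otherwise, the two values of $\tau$ differ by $h$. An estimator with error less than $h/2$ with probability $3/4$ would give a test forbidden by Lemmas A.1 and A.2. Hence $\operatorname{err}>h/2\ge cr/4$.

The remaining cases follow from $\mathcal C_1=\mathcal C_{1,0}$ and $\mathcal C_2\subseteq\mathcal C_m$ for $m\ge2$. ∎

### A.4 Proof of Corollary 4.4

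The first assertion follows from Theorem 4.1, since $H_2/T\to0$.

For the second, take $g=h=0$ and use $\xi_F,\xi_L$ from Example 2. Draw $y$ from the odd law under $\pi_0$ and from the even law under $\pi_1$. Under $\pi_0$ we have $p=q$. The proof of Lemma A.1 supplies the events $E_0,E_1$, and places the models in $E_1$ in $\mathcal C_1$.

Unmatched monomials have degree at least 4, so $\Lambda\le\gamma^8T^7/K^6$. Lemma A.2 now applies. This step is the argument of Canonne et al. (2018) in our notation. ∎

## B Upper Bounds

### B.1 The search

Call a window *near* if it is at most 15 places from the window of the same length that contains $\tau$. There are at most 31 near windows of each length.

**Lemma B.1.** Suppose that at each length used by Algorithm 1, all near windows are labeled correctly, except possibly the one containing $\tau$ and one other. Then $|\hat\tau-\tau|<8\ell_*$.

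*Proof.* Suppose that $J$ contains $\tau$ in its $k$-th window. All 16 windows of $J$ are then near. For some $k_0\in\{k-1,k\}$, the word $0^{k_0}1^{16-k_0}$ disagrees with the labels at most once. The same is true of the minimizing word, so $|\hat k-k_0|\le2$.

Thus $k\in[\hat k-2,\hat k+3]$, and the new $J$ contains $\tau$. The final $J$ has length $8\ell_*$. ∎

### B.2 Flattening and collision estimates

In Sections B.2–B.5 the model belongs to $\mathcal C_1$. Write $\mu_-$ and $\mu_+$ for the parent laws at times $1$ and $T$. Every $\mu_t$ is one of these two laws.

Let $k(z)$ be one plus the number of occurrences of $z$ in $F_2\cup L_2$. In every other observation, replace $Z_t$ by $(Z_t,j_t)$, where $j_t$ is drawn uniformly from $[k(Z_t)]$ with fresh randomness.

Conditionally on the data in $F_2\cup L_2$, the transformed observations are independent. They have the same change points and satisfy B3 with the same $\varepsilon$. There are now $K+2n\le2K$ configurations.

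For $N\sim\operatorname{Bin}(n,x)$ with $x>0$,
$$\mathbb E(1+N)^{-j}\le j!\,\mathbb E\frac1{(N+1)\cdots(N+j)}\le\frac{j!}{(nx)^j}.$$
So for either parent law $\mu$, the sum of $(j+1)$-th powers after splitting satisfies
$$\mathbb E\sum_z\mu(z)^{j+1}k(z)^{-j}\le j!/n^j.$$

From now on, use the original symbols for the transformed model and put $\omega=\mu_-+\mu_+$. By Markov's inequality, with probability at least $0.95$,
$$\sum_z\omega(z)^j\le CT^{1-j}\qquad(j=2,3,4,5).\tag{1}$$
Through Section B.5, we condition on data in $F_2\cup L_2$ for which (1) holds.

For a law $R$ of $(Z,X)$, write $\bar R(z)=R(z,0)+R(z,1)$ and $R^\circ(z)=R(z,1)$.

**Lemma B.2.** Let $k\in\{2,3\}$. Let $B_1,\dots,B_k$ be disjoint nonempty sets of times outside $F_2\cup L_2$, such that the observations in $B_j$ have a common law $R_j$. Choose $f_j\in\{\bar R_j,R_j^\circ\}$. Then $T^{k-1}\sum_z\prod_jf_j(z)$ has an unbiased estimator with variance at most
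$$\frac{CT^{k-1}}{|B_1|\cdots|B_k|}.$$

*Proof.* Take $T^{k-1}$ times the average, over $(t_1,\dots,t_k)\in B_1\times\dots\times B_k$, of
$$\mathbf 1\{Z_{t_1}=\dots=Z_{t_k}\}\prod_{j:\,f_j=R_j^\circ}X_{t_j}.$$
This is unbiased, and terms with no common index are independent.

Consider two tuples that agree exactly in a nonempty set $J$ of coordinates. The covariance of their terms is at most $\sum_z\omega(z)^{2k-|J|}$. The fraction of such pairs is at most $\prod_{j\in J}|B_j|^{-1}$. By (1), the variance is at most
$$\frac CT\sum_{J\ne\emptyset}\prod_{j\in J}\frac T{|B_j|}.$$
The claim follows because each $|B_j|\le T$. ∎

If a law occurs two or three times in a monomial, we split its sample into that many nearly equal parts. Polynomials are estimated monomial by monomial. Both operations change only the constant in the variance bound.

Write $(\mu,r)$ for the law with parent marginal $\mu$ and table $r$. The blocks $F_1$ and $L_1$ provide samples from
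$$P=(\mu_-,p),\qquad Q=(\mu_+,q).$$
Call a window *clean* if it contains neither $\tau$ nor the parent change point. Its observations have a common law $R=(\mu,r)$, with $\mu\in\{\mu_-,\mu_+\}$ and $r\in\{p,q\}$. A rule must determine $r$. In the next three sections, the window is clean and has length $\ell\ge2$.

### B.3 The pair rule

Put $\|f\|^2=T\sum_zf(z)^2$. By B3 and Cauchy–Schwarz,
$$\|\mu_\pm\Delta\|^2\ge\|\nu\Delta\|^2\ge s_2:=\frac{\varepsilon^2T}{2K}.\tag{2}$$
Let $\Gamma=\|\mu_+-\mu_-\|^2$, and define
$$G=T\sum_z\Bigl(\bar R-\frac{\mu_-+\mu_+}2\Bigr)(\mu_+-\mu_-),\qquad D_P=\|R^\circ-P^\circ\|^2,\qquad D_Q=\|R^\circ-Q^\circ\|^2.$$
Then $G=\pm\Gamma/2$ when $\bar R=\mu_\pm$. Hats denote the estimators from Lemma B.2.

**Rule.** If $\hat G\le0$, answer "after" exactly when $\hat D_P>s_2/2$. If $\hat G>0$, answer "before" exactly when $\hat D_Q>s_2/2$.

**Lemma B.3.** The pair rule errs with probability at most $CH_2/\ell$.

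*Proof.* Each estimator has variance at most $CT/\ell^2$. All three are therefore within $s_2/100$ of their means, except with probability at most $1\wedge C(H_2/\ell)^2\le C'H_2/\ell$. Work on this event, and suppose $\hat G\le0$. The other case is symmetric.

If $\bar R=\mu_-$, then $D_P=0$ for $r=p$, and $D_P\ge s_2$ for $r=q$. The answer is correct.

If $\bar R=\mu_+$, then $\Gamma/2=G\le s_2/100$. For $r=p$,
$$D_P=\|(\mu_+-\mu_-)p\|^2\le s_2/50.$$
For $r=q$, we have $R^\circ-P^\circ=\mu_-\Delta+(\mu_+-\mu_-)q$, so
$$D_P\ge(1-50^{-1/2})^2s_2>0.7s_2.$$
The answer is again correct. ∎

### B.4 The triple rule

This rule uses only statistics that are linear in the law of the window. Define
$$
\begin{aligned}
A(R)&=T^2\sum_zR^\circ\,(\mu_-Q^\circ-P^\circ\mu_+)=T^2\sum_zR^\circ\mu_-\mu_+\Delta,\\
G&=T^2\sum_z\Bigl(\bar R-\frac{\mu_-+\mu_+}2\Bigr)(\mu_+^2-\mu_-^2),\\
\Gamma&=T^2\sum_z(\mu_+-\mu_-)^2(\mu_++\mu_-),\\
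S&=T^2\sum_z\nu\mu_-\mu_+\Delta^2.
\end{aligned}
$$
Again $G=\pm\Gamma/2$ when $\bar R=\mu_\pm$. By B3 and Hölder's inequality,
$$S\ge T^2\sum_z(\nu|\Delta|)^3\ge s_3:=\frac{\varepsilon^3T^2}{4K^2}.$$

A mechanism change increases $A$ by at least $S$:
$$A(\mu_\pm,q)-A(\mu_\pm,p)\ge S.\tag{3}$$
The effect of a parent change is controlled by $\Gamma$. Since $\mu_-\mu_+=\nu\max(\mu_-,\mu_+)$, Cauchy–Schwarz gives, for $r\in\{p,q\}$,
$$|A(\mu_+,r)-A(\mu_-,r)|\le T^2\sum_z|\mu_+-\mu_-|\,\mu_-\mu_+|\Delta|\le\sqrt{S\Gamma}.\tag{4}$$

**Rule.** Estimate $\Gamma$, $G$, $A(R)$, $A(P)$ and $A(Q)$.

- If $\hat\Gamma\le s_3/200$, answer "after" exactly when $\hat A(R)>(\hat A(P)+\hat A(Q))/2$.
- If $\hat\Gamma>s_3/200$ and $\hat G\le0$, answer "after" exactly when $\hat A(R)-\hat A(P)>s_3/2$.
- If $\hat\Gamma>s_3/200$ and $\hat G>0$, answer "before" exactly when $\hat A(Q)-\hat A(R)>s_3/2$.

**Lemma B.4.** The triple rule errs with probability at most $CH_3/\ell$.

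*Proof.* Every monomial has degree 3 and uses the window at most once. By Lemma B.2, each estimator has variance at most $C/\ell$. All five are within $s_3/1000$ of their means, except with probability $C/(\ell s_3^2)\le C'H_3/\ell$. Work on this event.

If $\hat\Gamma>s_3/200$, then $|G|=\Gamma/2>s_3/500$. The sign of $\hat G$ therefore identifies $\bar R$. The difference being tested is either $0$ or, by (3), at least $s_3$. The answer is correct.

If $\hat\Gamma\le s_3/200$, then $\Gamma\le S/100$. By (4), $A(R)$ is within $S/10$ of $A(P)$ when $r=p$, and within $S/10$ of $A(Q)$ when $r=q$. By (3) and (4), $A(Q)-A(P)\ge0.9S$. So $A(R)$ is on the correct side of the midpoint by at least $0.35S$, which exceeds the estimation error. ∎

### B.5 The local rule

Let the model belong to $\mathcal C_{1,g}$. Consider a near clean window of length $\ell\le g/100$, with first time $t_0$. Then $|t_0-\tau|\le16\ell\le0.16g$.

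Use the integer times in $[t_0-g/2,t_0-g/4]$ and $[t_0+g/4,t_0+g/2]$ as reference blocks. Each has at least $g/5$ times. They lie on opposite sides of $\tau$ and are disjoint from the window.

Both blocks and the window lie in $(\tau-g,\tau+g)$, where the parent law is a constant $\mu$. This interval avoids $F_2\cup L_2$ because $g\le T/6$. The reference laws are thus $R_-=(\mu,p)$ and $R_+=(\mu,q)$.

**Rule.** Answer "after" exactly when the estimate of the following quantity is positive:
$$T\sum_z\Bigl(R^\circ-\frac{R_-^\circ+R_+^\circ}2\Bigr)(R_+^\circ-R_-^\circ).$$

**Lemma B.5.** The local rule errs with probability at most $CH_2^2/(g\ell)$.

*Proof.* The quantity equals $-\|\mu\Delta\|^2/2$ before the change and $\|\mu\Delta\|^2/2$ after it. By (2), its magnitude is at least $s_2/2$. By Lemma B.2, its estimator has variance at most $CT/(g\ell)$. Apply Chebyshev's inequality. ∎

### B.6 The quadruple rule

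We now work in the setting of Proposition 4.3, without flattening. Taking $U$ and $V$ to be the identity covers $\mathcal C_\infty$.

Write $U_t=U(Z_t)$ and $V_t=V(Z_t)$. Let $W$ be a window of length $\ell$ that does not contain $\tau$. For $t\in W$:

- $a_t,a_t',w_t$ count the times in $F_1,F_2,W$, respectively, whose $U$-value is $U_t$;
- $b_t,w_t'$ count the times in $L_1,W$, respectively, whose $V$-value is $V_t$.

Define $D_t=(a_t+w_t)(a_t'+w_t)(b_t+w_t')$ and
$$Y_t=\frac1{D_t}\sum_{\substack{i\in F_1,\ i'\in F_2,\ j\in L_1\\ U_i=U_{i'}=U_t,\ V_j=V_t}}(X_t-X_i)(X_j-X_{i'}),\qquad Y=\sum_{t\in W}Y_t.$$
The sum defining $Y_t$ has $a_ta_t'b_t$ terms, so $|Y_t|\le1$.

**Rule.** Answer "after" exactly when $Y>\frac12\ell\varepsilon^4\bigl(n/(4K)\bigr)^3$.

**Lemma B.6.** The quadruple rule errs with probability at most $CH_4/\ell$.

*Proof.* **Mean.** Given all parent configurations, the four outcomes in each product are independent. Before the change, $X_t-X_i$ has conditional mean zero, so $\mathbb EY=0$. After the change,
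$$\mathbb EY_t=\mathbb E\left[\Delta(Z_t)^2\,\frac{a_t}{a_t+w_t}\,\frac{a_t'}{a_t'+w_t}\,\frac{b_t}{b_t+w_t'}\right].$$

Let $N\sim\operatorname{Bin}(n,x)$, $N'\sim\operatorname{Bin}(n-1,x)$ and $w\ge1$. By Jensen's inequality,
$$\mathbb E\frac N{N+w}=nx\,\mathbb E\frac1{N'+1+w}\ge\frac{nx}{nx+1+w}.\tag{5}$$
The right side is increasing in $nx$. Put
$$\alpha(u)=n\sum_{z:U(z)=u}\nu(z),\qquad\alpha'(v)=n\sum_{z:V(z)=v}\nu(z).$$
Given the configurations in $W$, the counts $a_t,a_t',b_t$ are independent binomials. Their means are at least $\alpha(U_t),\alpha(U_t),\alpha'(V_t)$. By (5), the conditional mean of the product of the three fractions is at least
$$\left(\frac{\alpha(U_t)}{\alpha(U_t)+1+w_t}\right)^2\frac{\alpha'(V_t)}{\alpha'(V_t)+1+w_t'}.$$
When nonzero, this function of $(w_t,w_t')$ is decreasing and log-convex, hence convex.

Let $e(u)=\sum_{t\in W}\Pr(U_t=u)$ and $e'(v)=\sum_{t\in W}\Pr(V_t=v)$. Given $Z_t$, the means of $w_t$ and $w_t'$ are at most $1+e(U_t)$ and $1+e'(V_t)$. Jensen's inequality and $\mu_t\ge\nu$ give
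$$\mathbb EY\ge\ell\sum_z\nu\Delta^2\phi^2\phi',\qquad \phi=\frac{\alpha}{\alpha+2+e}\circ U,\quad\phi'=\frac{\alpha'}{\alpha'+2+e'}\circ V.$$

Summing over $z$ with $\nu(z)>0$, we have
$$\sum_z\frac{\nu}{\phi}\le\sum_u\frac{\alpha(u)+2+e(u)}n\le\frac{n+2K+\ell}n\le\frac{4K}n,$$
and likewise for $\phi'$. Hölder's inequality yields
$$\varepsilon\le\sum_z\nu|\Delta|\le\Bigl(\sum_z\nu\Delta^4\phi^2\phi'\Bigr)^{1/4}\Bigl(\sum_z\frac\nu\phi\Bigr)^{1/2}\Bigl(\sum_z\frac\nu{\phi'}\Bigr)^{1/4}.$$
Since $\Delta^4\le\Delta^2$, we conclude that $\mathbb EY\ge\ell\varepsilon^4\bigl(n/(4K)\bigr)^3$ after the change.

**Variance.** We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $Y$ is a square-integrable function of independent observations, and $Y^{(i)}$ is any square-integrable function of all but the $i$-th, then
$$\operatorname{Var}Y\le\sum_i\mathbb E\bigl(Y-Y^{(i)}\bigr)^2.$$
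Take $Y^{(i)}$ to be the statistic recomputed without observation $i$.

Suppose $i\in F_1$ has a $U$-value that occurs $a$ times in $F_1$ and $w$ times in $W$. Deleting it affects $w$ of the terms $Y_t$. In each, the removed products contribute at most $1/(a+w)$ in absolute value. The change of denominator also contributes at most $1/(a+w)$. Hence
$$|Y-Y^{(i)}|\le\frac{2w}{a+w}.$$
Over the $a$ observations with this value, the squares sum to at most $4aw^2/(a+w)^2\le w$. The whole block $F_1$ therefore contributes at most $\ell$. The same argument applies to $F_2$ and $L_1$.

Deleting $t\in W$ removes $Y_t$, which has absolute value at most 1. For $t'\ne t$, only the denominator changes, and $Y_{t'}$ moves by at most
$$\frac{2\cdot\mathbf 1\{U_{t'}=U_t\}}{w_t}+\frac{\mathbf 1\{V_{t'}=V_t\}}{w_t'}.$$
Thus $|Y-Y^{(t)}|\le4$.

Altogether, $\operatorname{Var}Y\le19\ell$. Chebyshev's inequality and $n\asymp T$ complete the proof. ∎

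### B.7 Upper bounds in Theorems 4.1 and 4.2, and Proposition 4.3

The bound $\operatorname{err}\le T$ is trivial. Each of $H_2$, $H_3$, $H_4$ and $H_2^2/g$ is at least 1.

**A single rule.** Use the pair, triple or quadruple rule, with its value of $H$. Let $\ell_*$ be the least power of two that is at least $C_1H$, where $C_1\ge2$ is a large constant. If $\ell_*>\ell_0$, then $T\le CH$ and the trivial bound suffices.

Otherwise, at each length, Lemma B.3, B.4 or B.6 covers every near window except the one containing $\tau$ and at most one other. The probability that some covered near window is mislabeled is at most
$$\sum_{\text{dyadic }\ell\ge\ell_*}\frac{31CH}{\ell}\le\frac{62C}{C_1}\le0.1.$$
Flattening, when used, fails with probability at most $0.05$. By Lemma B.1, the error is below $8\ell_*\le CH$ with probability at least $0.85$.

This proves Proposition 4.3 and the bounds for $\mathcal C_m$ with $m\ge2$. Choosing the better of the pair and triple rules proves the bound for $\mathcal C_1$.

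**A distant parent change.** It remains to show $\operatorname{err}(\mathcal C_{1,g})\le CH_2^2/g$ for $g\ge1$. Let $C_2$ be a large constant. If $g\le C_2H_2$, the claim follows from $\operatorname{err}(\mathcal C_1)\le CH_2$.

Otherwise, use the pair rule for $\ell>g/100$ and the local rule for $\ell\le g/100$. Choose $\ell_*$ as above, with $H=H_2^2/g$. By Lemmas B.3 and B.5, the probability that some near clean window is mislabeled is at most
$$\frac{CH_2}{g}+\frac{CH}{\ell_*}\le\frac C{C_2}+\frac C{C_1}\le0.1.$$
Lemma B.1 again gives error $O(H)$ with probability at least $0.85$. This completes the proof of Theorem 4.2.

**No parent change.** Since $\mathcal C_0\subseteq\mathcal C_{1,\lfloor T/6\rfloor}$, Theorem 4.2 gives the remaining bound in Theorem 4.1. ∎

## C Limitations

**Sample size.** The rates are proved sharp only for $T\le K$ and $\varepsilon\le\varepsilon_0$. For $T>K$, adding unused configurations gives an error of $O(\varepsilon^{-8})$ for any number of parent changes. This is consistent with the insensitivity that Gao et al. observe at $K=8$, but we do not claim that its dependence on $\varepsilon$ is optimal.

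**Dependence and discovery.** The upper bounds require independent observations, known parent sets, and known values of $\varepsilon$ and, for Theorem 4.2, $g$. The lower bounds carry over to larger classes with temporal dependence or unknown graphs, where they may not be tight.

**Distance with several parent changes.** Theorem 4.2 treats one parent change. We have not determined the dependence on distance when there are two or more.

**Constants.** The constants are large and have not been optimized. We report no experiments.
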